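\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,stmaryrd,cite}

\newcommand{\E}{\mathbf{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\BSC}{\mathrm{BSC}}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\bad}{\boxast}
\newcommand{\good}{\varoast}
\newcommand{\Arikan}{Ar{\i}kan}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\begin{document}

\title{Short Proofs of Two Theorems of Goela\\ and Raginsky on Channel Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a functional of binary-input channels that is an expectation with respect to the Blackwell measure. Goela and Raginsky proved that the polar transform preserves, increases, or decreases its sum over every pair of symmetric channels if and only if it does so over every pair of binary symmetric channels. They deduced that the squared maximal correlation is a convergent supermartingale along the polarization process of a symmetric channel. Short, self-contained proofs of both theorems are given in the original setting of finite output alphabets. The first follows by averaging over two signs. The second follows from a single factorization and the variance of a product, and requires no symmetry. Neither proof decomposes a channel or computes the Blackwell measure of the improved channel. An example shows that the condition on pairs, which suffices for a functional to be a supermartingale for every symmetric initial channel, is not necessary for that property.
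\end{abstract}

\section{Introduction}

\IEEEPARstart{P}{olar} codes, discovered by \Arikan~\cite{arikan09}, are built by repeatedly replacing two copies of a binary-input channel (BIC) with one worse channel and one better channel. Their analysis follows a channel parameter along a random sequence of such replacements. The symmetric capacity yields a martingale, and the Bhattacharyya parameter yields a supermartingale.

Goela and Raginsky~\cite{GR} studied all parameters $\I_f(W)$ obtained by integrating a function $f$ against the Blackwell measure of a channel $W$. Their main theorem~\cite[Theorem~6]{GR} reduces one-step relations for $\I_f$ on symmetric BICs to the same relations on binary symmetric channels (BSCs). Its principal application~\cite[Theorem~7]{GR} is a supermartingale associated with the squared maximal correlation. The objective of this paper is to prove both theorems directly from the definitions.

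\subsection{Overview of contributions}

Secs.~\ref{sec:functionals} and~\ref{sec:transform} contain the definitions. As in~\cite{GR}, all output alphabets are finite.
\begin{itemize}
\item Sec.~\ref{sec:process} proves the reduction from symmetric BICs to BSCs (Theorem~\ref{thm:criterion}). The proof in~\cite{GR} relies on the decomposition of a symmetric channel into BSCs, a formula for the evolution of Blackwell measures, and the evaluation of that formula on BSCs and on their mixtures~\cite[Theorems~3--4, Corollaries~1--2]{GR}. We replace these steps by one conditioning and an average over signs.

\item Sec.~\ref{sec:super} proves the supermartingale theorem (Theorem~\ref{thm:super}), independently of Theorem~\ref{thm:criterion}. The proof in~\cite{GR} passes to BSCs and simplifies a rational function of two crossover probabilities. We use the factorization~\eqref{eq:key} instead. No reduction, Bayes formula, or degenerate case is involved, and the channels may be asymmetric.

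\item Example~\ref{ex:counter} shows that the necessity part of Theorem~\ref{thm:criterion} belongs to the relations for \emph{pairs} of channels. It does not extend to the supermartingale property. The two proofs do not depend on this example.
\end{itemize}
Beyond elementary probability, the only result used in the two proofs is Doob's theorem that a nonnegative supermartingale converges almost surely~\cite[Ch.~11]{williams}.

\subsection{Relation to prior work}

Describing a channel by the posterior mean of its input is standard~\cite[Ch.~4]{RU}, as is the decomposition into BSCs~\cite{LH}. Our proof of Theorem~\ref{thm:criterion} exploits the same bilinearity as~\cite{GR}, but obtains it without calculation. The idea of conditioning on both outputs and then using a reflection of the posteriors is taken from \Arikan's analysis of varentropy~\cite[Sec.~IV]{arikan16}, where it is applied to explicitly computed functions.

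For a binary input, the squared maximal correlation equals the $\chi^2$-information. Theorem~\ref{thm:super} rests on an identity~\eqref{eq:minus} and an inequality~\eqref{eq:plus} for this quantity. The identity, with the proof given here, appears in the work of Abbe and Boix-Adser\`a~\cite[Prop.~A.6]{AB19}; see also Dumer~\cite{dumer}. For symmetric channels, the inequality follows from the information-percolation bound of~\cite[Theorem~3.6]{AB18}, which is proved by reduction to BSCs and interpolation. Related comparisons with erasure channels are developed in~\cite{PW}. For two conditionally independent observations of a uniform bit through arbitrary channels,~\cite[Lemma~A.7]{AB19} establishes subadditivity by a longer computation. That bound lacks the product term needed for a supermartingale.

The variance formula~\eqref{eq:var} is classical~\cite{goodman}. We have not found the argument based on~\eqref{eq:key} in the literature. As reported in~\cite{GR}, convergence of the maximal correlation to $0$ or $1$ was shown by Goela~\cite{goela14}. To identify the limit we adapt \Arikan's argument for the Bhattacharyya parameter~\cite[Prop.~9]{arikan09}.

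\subsection{Frequently used notation}

The input symbols $0$ and $1$ are relabeled as the \emph{signs} $+1$ and $-1$, so that addition modulo two becomes multiplication. A random sign with mean $a$ has variance $1-a^2$, and its law is determined by $a$. We write $\bar p:=1-p$ and $p\star q:=p\bar q+\bar pq$. Results of~\cite{GR} are numbered as in the final version of that paper.

\section{Functionals of BICs}\label{sec:functionals}

\begin{definition}[Induced functional]\label{def:functional}
Let $X$ be a uniform sign, let $Y$ be the output of a BIC $W$ with input $X$, and let $D:=\E[X|Y]$. The Blackwell measure of $W$ is the law of $(1+D)/2$. For $f:[0,1]\to\mathbb R$, put
\[
\I_f(W):=\E[\varphi(D)],\qquad \varphi(t):=f\Bigl(\frac{1+t}{2}\Bigr).
\]
\end{definition}

\begin{definition}[Symmetric BIC]
A BIC $W$ is symmetric if its output alphabet has an involution $\tau$ with $W(\tau y|x)=W(y|{-x})$ for all $x,y$.
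\end{definition}

For a symmetric BIC, $(-X,\tau Y)$ has the same law as $(X,Y)$. Hence $-D$ has the same law as $D$. For $\BSC(p)$, which flips its input with probability $p$, we have $D=(1-2p)Y$, where $Y$ is a uniform sign.

\begin{example}[Squared maximal correlation]
The maximal correlation $\rho(W)$ is the supremum of $\E[g(X)h(Y)]$ over $g(X),h(Y)$ with mean zero and variance one (and is zero if $Y$ is constant). Necessarily $g(X)=\pm X$. Since $\E[Xh(Y)]=\E[Dh(Y)]$ and $\E[D]=0$, the Cauchy--Schwarz inequality and its equality case give
\begin{equation}\label{eq:rho}
\rho^2(W)=\E[D^2]=1-\E[(X-D)^2].
\end{equation}
Thus $\rho^2=\I_f$ for $f(s)=(2s-1)^2$.
\end{example}

\section{The polar transform}\label{sec:transform}

\begin{definition}[The polar transform~\cite{arikan09}]\label{def:transform}
Given BICs $W_1,W_2$, let $(X_i,Y_i,D_i)$, $i=1,2$, be independent triples as in Definition~\ref{def:functional}. Put $\mathbf Y:=(Y_1,Y_2)$ and $U:=X_1X_2$. Then $W_1\bad W_2$ is the channel from $U$ to $\mathbf Y$, and $W_1\good W_2$ is the channel from $X_2$ to $(\mathbf Y,U)$.
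\end{definition}

Both $U$ and $X_2$ are uniform. The posterior means of the two new channels are therefore $\E[U|\mathbf Y]$ and $\E[X_2|\mathbf Y,U]$. The independence of the triples has the following consequence, used in both proofs:
\begin{equation}\label{eq:cond}
\begin{gathered}
\text{given $\mathbf Y$, the signs $X_1,X_2$ are independent,}\\
\text{with means $D_1,D_2$.}
\end{gathered}
\end{equation}
If $W_1,W_2$ are symmetric with involutions $\tau_1,\tau_2$, then so are the new channels, with involutions $(y_1,y_2)\mapsto(\tau_1y_1,y_2)$ and $(y_1,y_2,u)\mapsto(\tau_1y_1,\tau_2y_2,u)$.

\section{Properties of the polarization process}\label{sec:process}

\begin{definition}[$f$-relations~\cite{GR}]
Define
\begin{align*}
\Gamma_f(W_1,W_2):={}&\I_f(W_1)+\I_f(W_2)\\
&-\I_f(W_1\bad W_2)-\I_f(W_1\good W_2),\\
\gap_f(p,q):={}&\Gamma_f(\BSC(p),\BSC(q)).
\end{align*}
Polarization is $f$-preserving, $f$-improving, or $f$-decreasing on symmetric BICs if $\Gamma_f(W_1,W_2)$ is, respectively, zero, nonpositive, or nonnegative for all symmetric $W_1,W_2$.
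\end{definition}

\begin{definition}[Polarization process]
Let $B_1,B_2,\ldots$ be independent uniform bits and let $W^{(0)}:=W$. Set $W^{(n+1)}:=W^{(n)}\bad W^{(n)}$ if $B_{n+1}=0$, and $W^{(n+1)}:=W^{(n)}\good W^{(n)}$ otherwise.
\end{definition}

Each $\I_f(W^{(n)})$ takes finitely many values, and by definition
\begin{multline}\label{eq:drift}
\E\bigl[\I_f(W^{(n+1)})\,\big|\,B_1,\ldots,B_n\bigr]\\
=\I_f(W^{(n)})-\tfrac12\Gamma_f(W^{(n)},W^{(n)}).
\end{multline}
For symmetric $W$, the three $f$-relations therefore make $\I_f(W^{(n)})$ a martingale, a submartingale, and a supermartingale, respectively.

\subsection{Reduction to BSCs}

\begin{theorem}[$f$-relations for symmetric BICs]\label{thm:criterion}
Let $f:[0,1]\to\mathbb R$ be any function. For symmetric BICs $W_1,W_2$, with $P_i:=(1-|D_i|)/2$,
\begin{equation}\label{eq:average}
\Gamma_f(W_1,W_2)=\E[\gap_f(P_1,P_2)].
\end{equation}
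Consequently, polarization is $f$-preserving, $f$-improving, or $f$-decreasing on symmetric BICs if and only if $\gap_f$ is, respectively, zero, nonpositive, or nonnegative on $[0,\frac12]^2$.
\end{theorem}

\begin{proof}
For independent signs $\xi,\eta$ with means $a,b$, put
\[
G(a,b):=\varphi(a)+\varphi(b)-\varphi(ab)-\E\bigl[\varphi(\E[\eta\,|\,\xi\eta])\bigr].
\]
By~\eqref{eq:cond}, conditioning on $\mathbf Y$ gives $\Gamma_f(W_1,W_2)=\E[G(D_1,D_2)]$. By symmetry and independence, the four pairs $(\pm D_1,\pm D_2)$ have the same law. Averaging over them,
\[
\Gamma_f(W_1,W_2)=\E\Bigl[\tfrac14\sum_{\pm,\pm}G\bigl(\pm(1-2P_1),\pm(1-2P_2)\bigr)\Bigr].
\]
The expression in brackets is a function of $(P_1,P_2)$ that does not depend on the channels. For the pair $\BSC(p),\BSC(q)$ with $p,q\in[0,\frac12]$, its argument is the constant $(p,q)$. The function is therefore $\gap_f$. This proves~\eqref{eq:average}, and with it sufficiency. Necessity holds because BSCs are symmetric.
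\end{proof}

\begin{remark}[Functional inequalities]
The proof needs no formula for $\gap_f$, but the one in~\cite[Corollary~4]{GR} is easily read off. Replacing $f(s)$ by $(f(s)+f(\bar s))/2$ does not change $\I_f$ on symmetric BICs, so assume $f(s)=f(\bar s)$. For two BSCs, the flips are independent of $\mathbf Y$. Exactly one flip occurs, which means $U\ne Y_1Y_2$, with probability $p\star q$. Observing $U$ in addition to $\mathbf Y$ reveals only whether this happened. The second input was then flipped with conditional probability $\beta:=\bar pq/(p\star q)$ if it did, and $\alpha:=pq/(1-p\star q)$ if it did not. Hence
\begin{align}
\gap_f(p,q)={}&f(p)+f(q)-f(p\star q)\notag\\
&-(1-p\star q)f(\alpha)-(p\star q)f(\beta),\label{eq:explicit}
\end{align}
where the last term is omitted if $p=q=0$.
\end{remark}

\subsection{Pairs of channels versus random processes}

Only pairs of \emph{equal} channels occur in~\eqref{eq:drift}. Moreover, every finitely supported law on $[0,\frac12]$ is the law of $(1-|D|)/2$ for a symmetric BIC: select a BSC at random and reveal the selection. By~\eqref{eq:average}, $\I_f(W^{(n)})$ is thus a supermartingale for every symmetric $W$ if and only if
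\begin{equation}\label{eq:copositive}
\E[\gap_f(P,P')]\ge0
\end{equation}
for all i.i.d.\ finitely supported $P,P'$ in $[0,\frac12]$. The same holds for submartingales with $\le$, and for martingales with $=$.

In the martingale case, laws with one or two atoms force $\gap_f\equiv0$, since~\eqref{eq:explicit} is symmetric in $p$ and $q$. The abstract and conclusion of~\cite{GR} describe the pointwise condition as necessary in the other two cases as well. This goes beyond~\cite[Theorem~6]{GR}, and is false if read literally.

\begin{example}[A supermartingale without the $f$-decreasing relation]\label{ex:counter}
Let $f(s)=|2s-1|-\frac2\pi(2s-1)^2$. Then $\I_f(W^{(n)})$ is a supermartingale for every symmetric BIC $W$, although $\gap_f(0.05,q)<0$ for all sufficiently small $q>0$. The proof is provided in the Appendix. The function $-f$ gives the corresponding example for submartingales.
\end{example}

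\section{The maximal correlation supermartingale}\label{sec:super}

For bounded independent random variables $A$ and $B$, we have $\Var(AB)=\E[A^2]\E[B^2]-(\E A)^2(\E B)^2$. Substituting $\E[A^2]=\Var(A)+(\E A)^2$, and likewise for $B$, gives
\begin{equation}\label{eq:var}
\Var(AB)\ge\Var(A)\Var(B).
\end{equation}

\begin{theorem}[Supermartingale associated with $\rho^2$]\label{thm:super}
For any BICs $W_1,W_2$, symmetric or not, with $r_i:=\rho^2(W_i)$,
\begin{align}
\rho^2(W_1\bad W_2)&=r_1r_2,\label{eq:minus}\\
1-\rho^2(W_1\good W_2)&\ge(1-r_1)(1-r_2).\label{eq:plus}
\end{align}
For every BIC $W$, the process $\rho^2(W^{(n)})$ is a supermartingale and converges almost surely to a limit in $\{0,1\}$.
\end{theorem}

\begin{proof}
By~\eqref{eq:cond}, $\E[U|\mathbf Y]=D_1D_2$. Since $D_1,D_2$ are independent,~\eqref{eq:rho} gives~\eqref{eq:minus}.

Every function of a sign is affine, so $\E[X_2|\mathbf Y,U]=c+dU$ for some functions $c,d$ of $\mathbf Y$. Their values will not matter. Multiply the estimation error $R:=X_2-c-dU$ by $X_1$. Since $X_1U=X_2$,
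\begin{equation}\label{eq:key}
X_1R=(X_1-d)(X_2-c)-cd.
\end{equation}
Given $\mathbf Y$, the term $cd$ is constant and the two factors are independent, with variances $1-D_1^2$ and $1-D_2^2$. As $R^2=(X_1R)^2$, inequality~\eqref{eq:var} yields
\[
\E[R^2|\mathbf Y]\ge\Var(X_1R\,|\,\mathbf Y)\ge(1-D_1^2)(1-D_2^2).
\]
Taking expectations and using~\eqref{eq:rho} proves~\eqref{eq:plus}.

Together,~\eqref{eq:minus} and~\eqref{eq:plus} give
\[
\rho^2(W_1\bad W_2)+\rho^2(W_1\good W_2)\le r_1+r_2.
\]
By~\eqref{eq:drift}, $\rho^2(W^{(n)})$ is a supermartingale with values in $[0,1]$, so it converges almost surely. By~\eqref{eq:minus}, its value is squared whenever $B_n=0$, which almost surely happens infinitely often. The limit therefore equals its own square.
\end{proof}

\section{Conclusion}

Both theorems follow from the fact that the two input signs remain independent once the outputs are known. For symmetric channels, averaging over the signs of their posterior means gives the reduction to BSCs. For the squared maximal correlation, the estimation error of the improved channel is, up to a sign and a shift, a product of conditionally independent factors. In neither case does the posterior of the improved channel have to be computed.

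\appendix[Proof of Example~\ref{ex:counter}]

Put $a=1-2p$ and $b=1-2q$. For even $\varphi$, Eqn.~\eqref{eq:explicit} becomes
\[
\gap_f=\varphi(a)+\varphi(b)-\varphi(ab)-\sum_{\pm}\frac{1\pm ab}{2}\,\varphi\Bigl(\frac{b\pm a}{1\pm ab}\Bigr).
\]
This vanishes if $a$ or $b$ lies in $\{0,1\}$, so let $a,b\in(0,1)$. Using $(1\pm ab)^2-(b\pm a)^2=(1-a^2)(1-b^2)$, the gaps for $\varphi(t)=|t|$ and $\varphi(t)=t^2$ are, respectively,
\[
K_1=\min(a,b)-ab,\qquad K_2=\frac{a^2b^2(1-a^2)(1-b^2)}{1-a^2b^2}.
\]
(The second expression is the one found in~\cite{GR}.) In the example, $\gap_f=K_1-\frac2\pi K_2$. For fixed $a$, the ratio $K_2/K_1$ tends to $2a$ as $b\uparrow1$. At $a=0.9$ this limit exceeds $\pi/2$, so $\gap_f(0.05,q)<0$ for small $q>0$.

It remains to prove~\eqref{eq:copositive}. Set
\[
w(a):=\sqrt{a\bar a},\quad \theta(a):=\tfrac12\ln(a/\bar a),\quad t:=\theta(a)-\theta(b).
\]
Then $w(a)w(b)e^{t}=a\bar b$ and $w(a)w(b)e^{-t}=\bar ab$. In particular, $K_1=w(a)w(b)e^{-|t|}$. From $a+b\le1+ab$ we get $(1+a)(1+b)\le2(1+ab)$ and $a\bar b+\bar ab\le1-ab$. Together with $ab\le1$, these give
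\[
K_2\le\frac{2ab\bar a\bar b}{1-ab}\le\frac{2ab\bar a\bar b}{a\bar b+\bar ab}=\frac{w(a)w(b)}{\cosh t}.
\]
The Fourier transforms of $e^{-|t|}$ and $1/\cosh t$ are $2/(1+\omega^2)$ and $\pi/\cosh(\pi\omega/2)$. By Fourier inversion,
\begin{align*}
\gap_f(p,q)&\ge\frac{w(a)w(b)}{\pi}\int_{\mathbb R}e^{i\omega t}\kappa(\omega)\,\mathrm d\omega,\\
\kappa(\omega)&:=\frac1{1+\omega^2}-\frac1{\cosh(\pi\omega/2)}.
\end{align*}
Here $\kappa\ge0$, because $\cosh(\pi\omega/2)\ge1+\pi^2\omega^2/8\ge1+\omega^2$. Let $a_j$ be the values of $1-2P$ that lie in $(0,1)$, and let $\lambda_j$ be their probabilities. Then
\[
\E[\gap_f(P,P')]\ge\frac1\pi\int_{\mathbb R}\Bigl|\sum_j\lambda_jw(a_j)e^{i\omega\theta(a_j)}\Bigr|^2\kappa(\omega)\,\mathrm d\omega,
\]
which is nonnegative. \hfill$\square$

\end{document}
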